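# The Exact Limits of Verifiable Individual Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster is individually calibrated if its predicted quantiles have the advertised coverage at each input. Zhao, Ma and Ermon (2020) gave a sufficient condition under which this property of a randomized forecaster can be verified from data, and asked how much sharpness it costs. We give a condition that is necessary and sufficient, apart from boundary cases: for atomless inputs, individual calibration is verifiable exactly when it survives conditioning on every hidden attribute. We also obtain the optimal constants in their theorem. We then determine the cost. Verifying error $\epsilon\le 1/(2e)$ on a $1-\delta$ fraction of inputs costs exactly $(1-\delta)\log\frac1{2\epsilon}$ in log likelihood, for every distribution with atomless inputs and atomless conditional label laws. For the continuous ranked probability score (CRPS) and the mean calibration error, we find the whole Pareto frontier and one learner that attains it on every distribution with integrable labels.

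## 1. Introduction

Forecasts used in lending or medicine concern particular people. A forecaster that is calibrated over the population can still be biased for many of them, so one would like a guarantee for each input. Such a guarantee is hard to check, because a dataset rarely contains the same input twice.

Zhao et al. (2020) showed that randomization makes a check possible. Their main theorem says that an observable condition, $(\epsilon,\delta)$-mPAIC, implies approximate individual calibration (PAIC) with parameters

$$\Big(\epsilon',\ \frac{\delta(1-\epsilon)}{\epsilon'-\epsilon}\Big)\qquad\text{for every }\epsilon'>\epsilon. \tag{1}$$

Later guarantees assume smoothness (Liu et al., 2023) or cover a restricted family of groups (Gibbs et al., 2025). To our knowledge, (1) has remained the best distribution-free certificate for PAIC. It does not tell us whether another test could certify much sharper forecasters.

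We settle this by identifying everything that a test can certify. A sample cannot distinguish label noise from the effect of an attribute that varies erratically with the input. A certified forecaster must therefore stay calibrated when any hidden attribute is revealed. Our main result is that this is the only obstruction.

We apply the characterization to two measures of sharpness. For log likelihood, the optimal cost does not depend on the data distribution, and a simple modification of the true conditional law attains it. For CRPS, the optimal forecasters switch between two quantile curves at a random level. They can be exponentially better than Gaussian forecasters, even when the data are Gaussian.

| | Zhao et al. (2020) | This paper |
|---|---|---|
| Verifiable condition | sufficient | necessary and sufficient (Thm 1) |
| Failure rate from mPAIC, monotone forecaster | $\frac{\delta(1-\epsilon)}{\epsilon'-\epsilon}$ | $\frac{\delta(1-\epsilon)}{2(\epsilon'-\epsilon)+\epsilon^2}$, optimal (Thm 2) |
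| Trade-off with sharpness | open | exact for log likelihood (Thm 3) and CRPS (Thm 4) |

## 2. Preliminary: Forecasters and Verification

### 2.1 Notation

Inputs lie in a standard Borel space $\mathcal X$, and labels are real. For $(X,Y)\sim P$, let $\mu$ be the law of $X$. Let $P_x$ be the law of $Y$ given $X=x$, with CDF $F_x$. Thus $P_X$ is the conditional law at the random input $X$. The Wasserstein distance between CDFs on $[0,1]$ is $W_1(F,F')=\int_0^1|F-F'|$. Logarithms are natural.

### 2.2 Problem Setup

A **forecaster** is $H[x]=h[x,R]$. Here each $h[x,r]$ is a continuous CDF, $h$ is jointly measurable, and the seed $R$ is uniform on $(0,1)$ and independent of everything else. The forecaster is **monotone** if $h[x,r](y)$ is nondecreasing in $r$.

For a law $Q$ on $\mathbb R$, define

$$\mathrm{err}(x,Q)=\int_0^1\Big|\Pr_{R,\,Y\sim Q}\big[H[x](Y)\le c\big]-c\Big|\,dc .$$

We write $\mathrm{err}(x,y)$ when $Q$ is the point mass at $y$. Let $m(x,y)=\mathbb E\,H[x](y)$, which is a continuous CDF in $y$. For any coupling of $Y\sim Q$ and $Y'\sim Q'$,

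$$\big|\mathbb E\,m(x,Y)-\tfrac12\big|\le \mathrm{err}(x,Q)\le \mathbb E\,\mathrm{err}(x,Y)\le\tfrac12, \tag{2}$$

$$|\mathrm{err}(x,Q)-\mathrm{err}(x,Q')|\le \mathbb E\,|H[x](Y)-H[x](Y')|=\mathbb E\,|m(x,Y)-m(x,Y')|. \tag{3}$$

The inequalities follow from the convexity of $W_1$ and its description by couplings. The equality holds because every forecast is nondecreasing in $y$.

### 2.3 Individual Calibration

**Definition 1** (Zhao et al., 2020). $H$ is $(\epsilon,\delta)$-**PAIC** if $\Pr[\mathrm{err}(X,P_X)>\epsilon]\le\delta$. It is $(\epsilon,\delta)$-**mPAIC** if $\Pr[\,|h[X,R](Y)-R|\ge\epsilon\,]\le\delta$.

Fix $\gamma\in(0,1)$. A **learner** is a measurable, possibly randomized rule that receives $n$ i.i.d. samples and either returns a forecaster or abstains. A **verifier** for $H$ is a learner that can only return ("accept") $H$ or abstain.

**Definition 2** (Verifiability). A learner is **sound** for a property if, for every $n$ and every $P$, the probability that it returns a forecaster without the property is at most $\gamma$. $H$ is **verifiably** $(\epsilon,\delta)$-PAIC under $P$ if some verifier that is sound for $(\epsilon,\delta)$-PAIC accepts it with probability tending to one under $P$.

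## 3. Impossibility Results for Randomized Forecasters

A **hidden attribute** is any real random variable $Z$ jointly distributed with $(X,Y)$. The forecaster does not see it. Let $P_{x,z}$ be the law of $Y$ given $X=x$ and $Z=z$.

A guarantee that holds for all distributions automatically extends to hidden attributes. The following proposition adapts an argument of Barber (2020, Lemma 1) to our setting. All proofs are in the appendix.

**Proposition 1.** Let $\phi:[0,\frac12]\to[0,1]$ be measurable, and let a learner be sound for the property $\mathbb E\,\phi(\mathrm{err}(X,P_X))\le b$. Fix $P$ with atomless $\mu$, and fix a hidden attribute $Z$. Then the learner returns a forecaster with $\mathbb E\,\phi(\mathrm{err}(X,P_{X,Z}))>b$ with probability at most $\gamma$.

For a deterministic forecaster, $\mathrm{err}(x,y)\ge1/4$. Taking $Z=Y$ recovers the conclusion of Zhao et al. that such forecasters cannot be verified.

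## 4. Verifying Individual Calibration

### 4.1 Necessary and Sufficient Condition

**Definition 3** (Hereditary calibration). Let

$$\Delta_\epsilon(H,P)=\sup_Z\ \Pr[\mathrm{err}(X,P_{X,Z})>\epsilon],$$

where $Z$ ranges over hidden attributes. $H$ is $(\epsilon,\delta)$-**hereditarily PAIC (hPAIC)** if $\Delta_\epsilon(H,P)\le\delta$.

A constant $Z$ shows that hPAIC implies PAIC with the same parameters.

**Theorem 1.** Let $H$ be any forecaster and let $\epsilon,\delta>0$. Soundness refers to $(\epsilon,\delta)$-PAIC.

1. There is a single sound verifier for $H$ that accepts with probability tending to one under every $P$ such that $\Delta_{\epsilon'}(H,P)<\delta$ for some $\epsilon'<\epsilon$.
2. If $\mu$ is atomless and $\Delta_\epsilon(H,P)>\delta$, every sound verifier accepts with probability at most $\gamma$, for every $n$.

The function $\epsilon\mapsto\Delta_\epsilon$ is nonincreasing, so it has at most countably many jumps. For atomless $\mu$ and every other $\epsilon$, the infimum of the verifiable values of $\delta$ is exactly $\Delta_\epsilon(H,P)$.

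The verifier rests on a duality. Call a bounded measurable function $w(x,y)\ge0$ an $\epsilon$-**witness** for $H$ if

$$\mathrm{err}(x,Q)>\epsilon\quad\Longrightarrow\quad \mathbb E_{Y\sim Q}\,w(x,Y)\ge1\qquad\text{for all }x,Q .$$

This property does not involve $P$. Markov's inequality, applied to $\mathbb E[w\mid X,Z]$, gives

$$\Delta_\epsilon(H,P)\le \mathbb E\,w(X,Y), \tag{4}$$

and the right side can be estimated from one label per input. The next proposition says that countably many witnesses, chosen without knowing $P$, lose nothing.

**Proposition 2** (Duality). For every $H$ and $\epsilon>0$ there are $\epsilon$-witnesses $w_1,w_2,\dots$ such that, for all $P$ and all $\epsilon'<\epsilon$,

$$\Delta_\epsilon(H,P)\le\inf_l\ \mathbb E\,w_l(X,Y)\le\Delta_{\epsilon'}(H,P).$$

### 4.2 Optimal Constants for mPAIC

The mPAIC condition amounts to using a multiple of $\Pr[\,|h[x,R](y)-R|\ge\epsilon\,]$ as the witness. Finding the best multiple gives the optimal form of (1).

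**Theorem 2.** Let $0<\epsilon<1$ and $\epsilon-\epsilon^2/2<\epsilon'<1/2$. An $(\epsilon,\delta)$-mPAIC forecaster is $(\epsilon',\delta')$-hPAIC, where

$$\delta'=\frac{\delta(1-\epsilon)}{2(\epsilon'-\epsilon)+\epsilon^2}\ \text{ if it is monotone},\qquad \delta'=\frac{\delta}{1-\epsilon-\sqrt{1-2\epsilon'}}\ \text{ in general}.$$

In both cases, no value below $\min\{1,\delta'\}$ is valid, even for the weaker conclusion PAIC.

Both values improve on (1). In the monotone case, which is the one Zhao et al. propose to use, the gain exceeds a factor of two. The bounds also stay finite at $\epsilon'=\epsilon$, where (1) diverges.

## 5. Application I: Log Likelihood

Zhao et al. enforce sharpness through the negative log likelihood. Its excess over the true conditional law is

$$K(H)=\mathbb E\ \mathrm{KL}\big(P_X\,\|\,h[X,R]\big).$$

**Theorem 3.** Let $\mu$ and all $P_x$ be atomless. Let $0<\epsilon\le1/(2e)$, $0<\delta<1$ and $L=\log\frac1{2\epsilon}$.

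1. We have
$$\inf\{K(H): H\text{ is verifiably }(\epsilon,\delta)\text{-PAIC under }P\}=(1-\delta)L .$$
2. With probability at least $1-\gamma$, any learner that is sound for $(\epsilon,\delta)$-PAIC abstains or returns $H$ with $K(H)\ge(1-\delta)L-\log2$. The term $\log 2$ can be dropped if $\epsilon\le10^{-11}$.
3. If Theorem 2 converts mPAIC parameters of $H$ into an $(\epsilon,\delta)$ guarantee, then $K(H)\ge L-1$.

Part 2 needs its own argument because the hidden attribute must be fixed before the learner chooses $H$. We have not optimized its numerical threshold. Parts 1 and 3 show that Theorem 1 is strictly stronger than any conversion from mPAIC: when $\delta L>1$, mPAIC cannot certify the sharpest verifiable forecasters.

### 5.1 Learning an Optimal Forecaster

The upper bound comes from post-processing a deterministic forecaster $G$. Put $t=\sqrt{\log(4/\gamma)/(2n)}$ and $a=2\epsilon-t$.

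Let $y_-$ and $y_+$ be the smallest and largest observed labels. Let $G_-$ and $G_+$ be the uniform CDFs on $[y_--1,y_-]$ and $[y_+,y_++1]$. Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Let $\xi$ be the first point where the empirical CDF of the inputs reaches $\delta-5t$, and let $S=\{x<\xi\}$. Return

$$h[x,r]=\begin{cases}G[x],&x\in S,\\ a\,G[x]+(1-a)\big(rG_-+(1-r)G_+\big),&x\notin S.\end{cases} \tag{5}$$

**Proposition 3.** Suppose $t\le\epsilon\le1/2$ and $5t<\delta<1$. For every $G$ and $P$, the forecaster (5) is $(\epsilon,\delta)$-hPAIC with probability at least $1-\gamma$. If $\mu$ is atomless, then on the same event

$$K(H)\le K(G)+(1-\delta+6t)\log\frac1{2\epsilon-t}.$$

This learner never abstains, and its calibration does not depend on the quality of $G$. It gives no guarantee on $S$, and elsewhere it keeps only about $2\epsilon$ of the mass of $G$. By Theorem 3, when $G$ is the true conditional law, no verifiable forecaster does better in the limit.

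## 6. Application II: CRPS

Log likelihood ignores how far the remaining mass lies from the label. The CRPS does take distance into account. For a CDF $G$ with quantiles $q_\tau$, it is

$$\mathrm{CRPS}(G,y)=\int\big(G(t)-\mathbb 1[y\le t]\big)^2dt=2\int_0^1\rho_\tau(y-q_\tau)\,d\tau,$$

where $\rho_\tau(z)=\tau z+(-z)_+$ (Gneiting and Ranjan, 2011). Write $\mathrm{CRPS}(H)=\mathbb E\,\mathrm{CRPS}(H[X],Y)$.

In this section, soundness refers to the mean error bound $\mathbb E\,\mathrm{err}(X,P_X)\le\epsilon$. We assume $\mathbb E|Y|<\infty$. Labels may have atoms or be deterministic. Let $\ell_{x,\tau}(q)=2\,\mathbb E[\rho_\tau(Y-q)\mid X=x]$, and define

$$\Phi(\lambda)=\mathbb E\int_0^1\Big[\tau\inf_q\big\{\ell_{X,\tau}(q)+\lambda(1-F_X(q))\big\}+(1-\tau)\inf_q\big\{\ell_{X,\tau}(q)+\lambda F_X(q)\big\}\Big]d\tau,$$

$$C_P(\epsilon)=\sup_{\lambda\ge0}\,\{\Phi(\lambda)-\lambda\epsilon\}.$$

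**Theorem 4.** Let $\epsilon>0$.

1. If $\mu$ is atomless, then with probability at least $1-\gamma$ any sound learner abstains or returns $H$ with $\mathrm{CRPS}(H)\ge C_P(\epsilon)$.
2. There is a single sound learner such that, for every $P$ with $\mathbb E|Y|<\infty$ and every $\eta>0$, it returns $H$ with $\mathrm{CRPS}(H)\le C_P(\epsilon)+\eta$ with probability tending to one.

The two infima in $\Phi$ define an upper and a lower quantile curve. Up to an arbitrarily small perturbation, the optimal forecaster for multiplier $\lambda$ follows the lower curve at levels below $R$ and the upper curve at levels above $R$.

### 6.1 Case Study: Gaussian Noise

Zhao et al. train forecasters whose outputs are Gaussian. This restriction is expensive.

**Proposition 4.** Let $\mu$ be atomless, let $P_x=\mathcal N(f(x),1)$, and let $\epsilon\to0$. Then $C_P(\epsilon)=O(\sqrt{\log(1/\epsilon)})$. In contrast, with probability at least $1-\gamma$, a sound learner with Gaussian forecasts abstains or has both CRPS and mean predicted standard deviation $\Omega(1/\epsilon)$.

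## 7. Related Work

**Individual calibration.** The closest work is Zhao et al. (2020). The definitions, the bound (1), and the observation that a nearly flat random CDF is calibrated are theirs. Liu et al. (2023) obtain minimax rates for Lipschitz conditional quantiles. Hébert-Johnson et al. (2018) and Gibbs et al. (2025) restrict the class of groups.

**Limits of distribution-free inference.** Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021) prove lower bounds for prediction sets with conditional coverage. Barber (2020) determines the optimal length of confidence intervals for a binary regression function. Her latent variable argument is the model for Proposition 1, and her work is a precedent for matching such a lower bound exactly. Medarametla and Candès (2021) relate intervals for conditional quantiles to prediction intervals. Proposition 3 likewise turns marginal coverage into a conditional statement, using the tolerance interval of Wilks (1941). These works concern sets, and do not treat PAIC or the scores of distributional forecasts.

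**Testability and duality.** General criteria for testability in terms of convex hulls go back to Le Cam and Kraft (Kraft, 1955) and were completed by Larsson et al. (2026). Tibshirani et al. (2026) apply this approach to conditional coverage. Such criteria involve laws of the whole sample, whereas Theorem 1 reduces the question to the mean of a function of one observation. The splitting of a distribution in Proposition 2 is the concavification idea of Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). The weighted Jensen step in Theorem 3 is familiar from proofs of Carleman's inequality.

## 8. Conclusion and Future Work

Verifiable individual calibration is calibration that survives every hidden attribute, and its cost in sharpness can be computed exactly. Several questions remain. The universal procedures in Theorems 1 and 4 enumerate countable families, and we claim neither computational efficiency nor uniform rates for them. Theorem 3 does not cover $\epsilon>1/(2e)$, and for general learners it leaves a gap of at most $\log2$ when $\epsilon>10^{-11}$. Finally, our lower bounds do not apply when inputs repeat.

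## A. Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Let $\zeta(x,\cdot)$ be the quantile function of $Z$ given $X=x$, and put $Q(x,s)=P_{x,\zeta(x,s)}$. Then $\int_0^1Q(x,s)\,ds=P_x$ for almost every $x$.

Partition $\mathcal X$ into cells $C_1,\dots,C_N$ of mass $1/N$, and draw independent uniform variables $\omega_1,\dots,\omega_N$. Let $P^\omega$ have input law $\mu$ and conditional law $Q(x,\omega_j)$ for $x\in C_j$. Run the learner on $n$ samples from $P^\omega$.

Given inputs that lie in distinct cells, the labels are independent with laws $P_{X_i}$. So the law of the dataset, averaged over $\omega$, is within total variation $n^2/N$ of $P^n$.

For a forecaster $H$, let

$$\Gamma(H,\omega)=\sum_j\int_{C_j}\phi\big(\mathrm{err}(x,Q(x,\omega_j))\big)\,d\mu(x).$$

For fixed $H$, its mean over $\omega$ is $\Gamma(H)=\mathbb E\,\phi(\mathrm{err}(X,P_{X,Z}))$. By soundness under each $P^\omega$, the learner returns $H$ with $\Gamma(H,\omega)>b$ with probability at most $\gamma$.

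Condition on the data and the learner's randomness, which determine $H$. The $\omega_j$ of unvisited cells remain independent and uniform. Each summand lies in $[0,1/N]$, and at most $n$ cells are visited. Hence $|\Gamma(H,\omega)-\Gamma(H)|$ has conditional mean at most $n/N+N^{-1/2}$.

By Markov's inequality, under $P^n$ the learner returns $H$ with $\Gamma(H)>b+\eta$ with probability at most

$$\gamma+n^2/N+(n/N+N^{-1/2})/\eta .$$

Let $N\to\infty$ and then $\eta\to0$. ∎

### A.2 Proofs for Section 4.1

**Proof of Proposition 2.** The first inequality is (4). We prove the second in three steps.

*Step 1: the witnesses.* For an integer $k\ge1$, define the bin $J(x,y)=\max\{1,\lceil k\,m(x,y)\rceil\}$. Let $y_j(x)$ be the least solution of $m(x,y)=(j-\frac12)/k$.

For a probability vector $q\in\mathbb R^k$, let $e(x,q)$ be the error at $x$ of the law that puts mass $q_j$ on $y_j(x)$. It is measurable in $x$ and continuous in $q$. If $J(x,Y)$ has law $q$ when $Y\sim Q$, then (3) gives

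$$|\mathrm{err}(x,Q)-e(x,q)|\le\frac1{2k}. \tag{6}$$

Call $v\in\mathbb Q_{\ge0}^k$ *admissible at $x$* if $v\cdot q\ge1$ whenever $e(x,q)>\epsilon-\frac1{2k}$. By continuity it suffices to check rational $q$, so admissibility is measurable in $x$. The all-ones vector is always admissible.

Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\mathcal X$. Consider every $k$ and every map $u:\mathcal X\to\mathbb Q^k_{\ge0}$ with finitely many values and level sets in $\mathcal A$. Set $w(x,y)=u(x)_{J(x,y)}$ if $u(x)$ is admissible at $x$, and $w(x,y)=1$ otherwise. By (6), these countably many functions are $\epsilon$-witnesses. Enumerate them as $w_1,w_2,\dots$

Now fix $P$, $\epsilon'<\epsilon$, $\eta>0$ and $k\ge2/(\epsilon-\epsilon')$. Let $p(x)$ be the law of $J(x,Y)$ under $P_x$, and put

$$a(x)=\inf\{v\cdot p(x): v\text{ admissible at }x\}\le1 .$$

*Step 2: $\inf_l\mathbb Ew_l\le\mathbb E\,a(X)$.* Let $v(x)$ be the first admissible vector, in a fixed enumeration, with $v\cdot p(x)\le a(x)+\eta$. Replace $v(x)$ by the all-ones vector on a set of mass at most $\eta$, chosen so that only finitely many values remain. Let $M\ge1$ bound their entries.

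Since $\mathcal A$ is a generating algebra, some $u$ with the same values and with level sets in $\mathcal A$ agrees with $v$ outside a set of mass at most $\eta/M$. Its witness has mean at most $\mathbb E\,a(X)+3\eta$.

*Step 3: $\mathbb E\,a(X)\le\Delta_{\epsilon'}$.* Fix $x$ and suppose $0<\lambda<a(x)$. The compact set $B=\{q:e(x,q)\ge\epsilon-\frac1{2k}\}$ is nonempty, since otherwise $v=0$ would be admissible.

We claim that $p(x)/\lambda$ belongs to the closed convex set $\mathrm{conv}(B)+\mathbb R^k_{\ge0}$. If it does not, strict separation gives $v\ge0$ with

$$v\cdot p(x)/\lambda<\min_{q\in B}v\cdot q .$$

The minimum is then positive, and we scale it to $1$. Rounding $v$ up slightly gives an admissible rational vector with $v\cdot p(x)<\lambda$, which contradicts $\lambda<a(x)$.

Thus $\sum_i\lambda_iq^i\le p(x)$ coordinatewise, for finitely many $q^i\in B$ and positive $\lambda_i$ with sum $\lambda$. Shrink the $\lambda_i$ slightly and perturb each $q^i$ within its support. This shows that every $x$ has a finite, possibly empty, list of rational pairs $(\lambda_i,q^i)_{i\ge1}$ with

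$$\sum_i\lambda_iq^i\le p(x),\qquad e(x,q^i)>\epsilon-\frac1k,\qquad \sum_i\lambda_i\ge a(x)-\eta .$$

Choose the first such list in a fixed enumeration. This choice is measurable in $x$.

Given $(X,Y)=(x,y)$ with $J(x,y)=j$, let $Z=i$ with probability $\lambda_iq^i_j/p_j(x)$, and let $Z=0$ otherwise. Then $\Pr[Z=i\mid X=x]=\lambda_i$, and the bin has law $q^i$ under $P_{x,i}$. By (6), $\mathrm{err}(x,P_{x,i})>\epsilon-\frac3{2k}\ge\epsilon'$ for $i\ge1$. Hence $\Delta_{\epsilon'}\ge\mathbb E\,a(X)-\eta$. Let $\eta\to0$ in Steps 2 and 3. ∎

**Proof of Theorem 1.** Part 2 is Proposition 1 with $\phi(s)=\mathbb 1[s>\epsilon]$ and $b=\delta$.

For part 1, let $M_l$ bound $w_l$. Accept if some $l\le n$ satisfies

$$\frac1n\sum_{i=1}^n w_l(X_i,Y_i)+M_l\sqrt{\frac{\log(n/\gamma)}{2n}}\le\delta .$$

If $H$ is not $(\epsilon,\delta)$-PAIC, then $\mathbb Ew_l>\delta$ for every $l$, by (4). By Hoeffding's inequality each $l$ passes with probability at most $\gamma/n$, so the verifier is sound.

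If $\Delta_{\epsilon'}<\delta$, Proposition 2 gives a fixed $l$ with $\mathbb Ew_l<\delta$. By the law of large numbers, it passes with probability tending to one. ∎

### A.3 Proofs for Section 4.2

**Lemma 1.** Let $g:(0,1)\to[0,1]$ be nondecreasing, and let $\Lambda(t)$ be the measure of $\{r:|g(r)-r|\ge t\}$. Then $\Lambda(t)\le(\Lambda(s)-(t-s))_+$ for $0\le s<t$.

*Proof.* Let $d(r)=g(r)-r$, and assume $\Lambda(t)>0$. After replacing $g(r)$ by $1-g(1-r)$ if necessary, we have $d(r_0)\ge t$ for some $r_0$.

For $v\in(s,t)$, let $r(v)=\inf\{r\ge r_0:d(r)\le v\}$. The set is nonempty because $d(r)\le1-r$. Since $d(r')\ge d(r)-(r'-r)$ for $r'\ge r$, we have $d(r(v))=v$ and $|r(v)-r(v')|\ge|v-v'|$.

So the points $r(v)$ form a set of outer measure at least $t-s$. This set lies in $\{s\le|d|<t\}$, which has measure $\Lambda(s)-\Lambda(t)$. ∎

**Proof of Theorem 2.** Let $p(x,y)=\Pr[\,|h[x,R](y)-R|\ge\epsilon\,]$ and $\bar p=\mathbb E_{Y\sim Q}\,p(x,Y)$. We claim that

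$$\mathrm{err}(x,Q)\le f(\bar p),\qquad f(p)=\begin{cases}\epsilon-\frac{\epsilon^2}2+\frac{1-\epsilon}2\,p&\text{(monotone)},\\[2pt] \frac12-\frac12(1-\epsilon-p)_+^2&\text{(general)}.\end{cases} \tag{7}$$

In the monotone case, apply Lemma 1 to $g(r)=h[x,r](y)$. We get $\Lambda(t)\le1-t$ on $[0,1]$, so $p:=p(x,y)=\Lambda(\epsilon)\le1-\epsilon$. We also get $\Lambda(t)\le(p-t+\epsilon)_+$ for $t\ge\epsilon$. Hence

$$\mathrm{err}(x,y)\le\int_0^1|g(r)-r|\,dr=\int_0^1\Lambda\le\epsilon-\frac{\epsilon^2}2+\frac{p^2}2\le f(p).$$

Averaging over $Q$ and using (2) gives (7).

In the general case, let $g$ be the CDF of $H[x](Y)$ with $Y\sim Q$. Comparison with $R$ gives $|g(c)-c|\le\epsilon+\bar p$. By Lemma 1, $\mathrm{err}(x,Q)\le\int_0^{\epsilon+\bar p}(1-t)_+\,dt=f(\bar p)$.

In both cases $f(0)<\epsilon'<f(1-\epsilon)=\frac12$. Let $p^*\in(0,1-\epsilon)$ solve $f(p^*)=\epsilon'$. The stated value of $\delta'$ is $\delta/p^*$. By (7), $p(x,y)/p^*$ is an $\epsilon'$-witness, so (4) proves the bound.

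*Optimality.* Fix $0<\beta<\min\{1,\delta'\}$. Choose $p\in(p^*,1-\epsilon)$ with $\beta p\le\delta$, and let $0<s<\epsilon$. Let $h[x,r]$ interpolate linearly between the values $0,\ (r-s)_+,\ r,\ 1$ at $y=0,1,2,3$.

Use two inputs. The first has mass $1-\beta$ and label $2$. The second has mass $\beta$, and we treat it as follows.

- In the monotone case, its label is $0$ with probability $p/(1-\epsilon)$, and is $1$ otherwise.
- In the general case, its label is $1$, and we change $h[x,r](1)$ to $0$ for $r>1-p$.

The mPAIC violation probability is at most $\beta p\le\delta$. At the second input, the bias $\frac12-\mathbb E\,m(x,Y)$ equals, respectively,

$$\tfrac12-\tfrac12\Big(1-\frac p{1-\epsilon}\Big)(1-s)^2\qquad\text{or}\qquad\tfrac12-\tfrac12(1-p-s)^2 .$$

It tends to $f(p)>\epsilon'$ as $s\uparrow\epsilon$. By (2), for $s$ close to $\epsilon$ the error exceeds $\epsilon'$ on a set of mass $\beta$.

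*Comparison with (1).* The monotone case is immediate. For the general case, put $\kappa=1-\sqrt{1-2\epsilon'}$. Then $(\kappa-\epsilon)(1-\epsilon)-(\epsilon'-\epsilon)=\frac12\big((\kappa-\epsilon)^2+\epsilon^2\big)>0$. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 3.** The empirical CDF of the inputs is uniformly within $t$ of the true CDF, except with probability $2e^{-2nt^2}=\gamma/2$ (Massart, 1990). On this event $\mu(S)\le\delta-4t$, and $\mu(S)\ge\delta-6t$ if $\mu$ is atomless.

Each of $P(Y<y_-)$ and $P(Y>y_+)$ exceeds $2t^2$ with probability at most $(1-2t^2)^n\le\gamma/4$. So we may also assume $P(Y\notin I)\le4t^2$, where $I=[y_-,y_+]$.

For $x\notin S$ and $y\in I$, we have $h[x,r](y)-r=a(G[x](y)-r)$, and hence $\mathrm{err}(x,y)\le a/2$. By (2), $\mathrm{err}(x,Q)\le a/2+Q(I^c)/2$ for $x\notin S$. An error above $\epsilon$ there forces $Q(I^c)>t$. Therefore

$$w(x,y)=\mathbb 1[x\in S]+\mathbb 1[y\notin I]/t$$

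is an $\epsilon$-witness. Its mean is at most $\delta$, so (4) gives hPAIC.

Outside $S$, we have $h[x,r]\ge aG[x]$ as measures. The KL divergence there increases by at most $\log(1/a)$. ∎

**Proof of Theorem 3.** Let $U=F_X(Y)$, which is uniform given $X$. Fix $x$, and put

$$K_x=\mathbb E\,\mathrm{KL}(P_x\|h[x,R]),\qquad g(u)=m(x,F_x^{-1}(u)).$$

For lower bounds on $K_x$ we may assume it is finite. The map $m(x,\cdot)$ sends the law with CDF $m(x,\cdot)$ to the uniform law. Convexity of KL and data processing therefore give

$$K_x\ge\mathrm{KL}\big(\mathrm{Law}(g(U))\,\|\,\mathrm{Unif}\big)=-\int_0^1\log g'(u)\,du. \tag{8}$$

For the equality, note that $g(U)$ has an absolutely continuous CDF $F$ with $F(g(u))=u$. Hence $F'(g(u))g'(u)=1$ almost everywhere.

We use two facts. First, if $\psi\ge0$ and $\int_I\psi g'\le c$ on an interval $I$, Jensen's inequality gives

$$-\int_I\log g'\ \ge\ |I|\log\frac{|I|}c+\int_I\log\psi. \tag{9}$$

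Second, for continuous CDFs $\Psi_1\ge\Psi_2$ on $[0,1]$, integration by parts gives

$$\int_0^1(\Psi_1-\Psi_2)\,g'\ \le\ \int g\,d\Psi_2-\int g\,d\Psi_1. \tag{10}$$

*Part 1.* With $\sup\emptyset=0$, define

$$s_-=\sup\Big\{s\in(0,1]:\frac1s\int_0^sg<\frac12-\epsilon\Big\},\qquad s_+=\sup\Big\{s\in(0,1]:\frac1s\int_{1-s}^1g>\frac12+\epsilon\Big\}.$$

Both averages are monotone in $s$, so the suprema can be taken over rationals and are measurable in $x$. Let $\sigma(x)=\min\{1,s_-+s_+\}$.

For $\eta\in(0,1)$, let $Z$ record which, if either, of the disjoint events

$$\{U<\eta s_-\},\qquad\{U>1-\eta\min(s_+,1-s_-)\}$$

occurs. By (2), the conditional error exceeds $\epsilon$ on both. Letting $\eta\to1$ gives $\Delta_\epsilon\ge\mathbb E\,\sigma(X)$.

Suppose $\sigma(x)<1$, and take $a>s_-$ and $b>s_+$ with $a+b<1$. The mean of $g$ on $[1-b,1]$ exceeds its mean on $[0,a]$ by at most $2\epsilon$. By (10), $\int\psi g'\le2\epsilon$ for

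$$\psi(u)=\min\{u/a,\ 1,\ (1-u)/b\}.$$

Since $\int\log\psi=-a-b$, (8) and (9) give $K_x\ge L-a-b$. Let $a\downarrow s_-$ and $b\downarrow s_+$. As $L\ge1$,

$$K_x\ge L-\sigma(x)\ge(1-\sigma(x))L .$$

The bound $K_x\ge(1-\sigma(x))L$ is trivial when $\sigma(x)=1$. Thus every forecaster satisfies $K(H)\ge(1-\Delta_\epsilon)L$. By Theorem 1, a verifiable forecaster has $\Delta_\epsilon\le\delta$, which proves the lower bound.

For the upper bound, apply Proposition 3 with $G[x]=F_x$ and parameters $\epsilon'<\epsilon$, $\delta'<\delta$. Fix any output on its good event. By Theorem 1, this forecaster is verifiably $(\epsilon,\delta)$-PAIC. Let $n\to\infty$, $\epsilon'\to\epsilon$ and $\delta'\to\delta$.

*Part 2, general $\epsilon$.* Apply Proposition 1 with $Z=Y$. It suffices to consider $H$ with $\Pr[\mathrm{err}(X,Y)\le\epsilon]\ge1-\delta$. By (2), $\pi(x)=\Pr[\,|g(U)-\frac12|\le\epsilon\,]$ then has mean at least $1-\delta$. The interval $[\frac12-\epsilon,\frac12+\epsilon]$ has length $2\epsilon$, so data processing in (8) gives $K_x\ge\pi(x)L-\log2$. Average over $x$.

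*Part 2, $\epsilon\le10^{-11}$.* Now $L\ge24$. We use a hidden attribute that does not depend on $H$.

Independently of $X$, draw independent uniform variables $T,V$ and a fair coin. On heads, set $Z=T$ and $U=T\sqrt V$. On tails, set $Z=-T$ and $U=1-T\sqrt V$. The variable $T\sqrt V$ has density $2(1-u)$, so $U$ is uniform. Hence $Y=F_X^{-1}(U)$ has the correct conditional law.

Fix $H$ and $x$, and define

$$A=\{s\in(0,1):\mathrm{err}(x,P_{x,s})\le\epsilon\},\qquad B=\{s\in(0,1):\mathrm{err}(x,P_{x,-s})\le\epsilon\}.$$

Let $\beta=(|A|+|B|)/2$, where $|\cdot|$ is Lebesgue measure. By Proposition 1, it suffices to prove $K_x\ge\beta L$. By reflection, assume $|A|\ge|B|$, and assume $\beta>0$. Write $\Psi_s(u)=\min\{1,(u/s)^2\}$ for the CDF of $s\sqrt V$.

*Case 1: $\beta\le1/(50L)$.* Take $s\in A$. By Pinsker's inequality, $\mathbb E\sup_y|H[x](y)-F_x(y)|\le\sqrt{K_x/2}$. Under $P_{x,s}$, the variable $F_x(Y)$ has CDF $\Psi_s$. Therefore

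$$\epsilon+\sqrt{K_x/2}\ \ge\ W_1(\Psi_s,\mathrm{Unif})=\int_0^1|s\sqrt v-v|\,dv=\frac{s^4}3-\frac{2s}3+\frac12\ \ge\ \frac{1-2^{-1/3}}2>0.103 .$$

So $K_x\ge1/50\ge\beta L$.

*Case 2: $B\ne\emptyset$ and $\inf A+\inf B<1$.* Take $a\in A$ and $b\in B$ with $a+b<1$. By (2) and (10), $\int\psi g'\le2\epsilon$ for

$$\psi(u)=\min\{(u/a)^2,\ 1,\ ((1-u)/b)^2\}.$$

Then (8) and (9) give $K_x\ge L-2(a+b)$. Since $\inf A+\inf B\le2(1-\beta)$, we obtain $K_x\ge L-4(1-\beta)\ge\beta L$.

*Case 3: neither case holds.* Then $|B|\le\inf A$, so $\sup A\ge\inf A+|A|\ge2\beta$. Take $a'<a$ in $A$, and put $\psi=\Psi_{a'}-\Psi_a$. By (2) and (10), $\int_0^a\psi g'\le2\epsilon$. Checking $u\le a'$ and $u>a'$ separately shows that

$$\psi(u)\ge\frac{a-a'}a\Big(\frac ua\Big)^2\Big(1-\frac ua\Big)\qquad\text{on }[0,a].$$

By (9), $-\int_0^a\log g'\ge a\,(L+\log(a-a')-3)$. Since $\int_a^1g'\le1$, (9) also gives $-\int_a^1\log g'\ge(1-a)\log(1-a)\ge-a$.

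Let $a'\to\inf A$ and $a\to\sup A$. As $\sup A-\inf A\ge\beta>1/(50L)$ and $L\ge24$,

$$K_x\ge(\sup A)\,\big(L-\log(50L)-4\big)\ge(\sup A)\,L/2\ge\beta L .$$

*Part 3.* Let $(\epsilon_0,\delta_0)$ be the mPAIC parameters, and let $f$ be the corresponding function in (7). A conversion to level $\epsilon$ with failure rate below $1$ means $f(\delta_0)<\epsilon$. Since $f$ is concave and nondecreasing, (2) and (7) give $\mathbb E|m(X,Y)-\frac12|\le\epsilon$.

Under this moment constraint, differential entropy is at most that of a Laplace law, namely $\log(2e\epsilon)$. By (8) and convexity of KL, $K(H)\ge-\log(2e\epsilon)=L-1$. ∎

### A.5 Proofs for Section 6

Let $\mathcal E(H)=\mathbb E\,\mathrm{err}(X,Y)$. By (2), it bounds $\mathbb E\,\mathrm{err}(X,P_X)$ from above.

**Lemma 2.** For $\epsilon>0$, we have $C_P(\epsilon)=\inf\{\mathrm{CRPS}(H):\mathcal E(H)\le\epsilon\}$. This function is finite and continuous.

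*Proof.* We first show that $\inf_H\{\mathrm{CRPS}(H)+\lambda\mathcal E(H)\}=\Phi(\lambda)$.

Fix $x$ and $\tau$, and let $q=\sup\{t:H[x](t)\le\tau\}$. Then $H[x](y)\le\tau$ exactly when $y\le q$. Split the law of $q$ as $\tau\nu^++(1-\tau)\nu^-$, where $\nu^+$ is its top $\tau$ fraction and $\nu^-$ is the rest. Then

$$\Pr[q\ge y]-\tau=(1-\tau)\,\nu^-(q\ge y)-\tau\,\nu^+(q<y),$$

and at most one of the two terms on the right is nonzero. Taking absolute values and integrating shows that $\mathrm{CRPS}(H)+\lambda\mathcal E(H)$ equals

$$\mathbb E\int_0^1\Big[\tau\!\int\big(\ell_{X,\tau}+\lambda(1-F_X)\big)\,d\nu^++(1-\tau)\!\int\big(\ell_{X,\tau}+\lambda F_X\big)\,d\nu^-\Big]d\tau. \tag{11}$$

This is at least $\Phi(\lambda)$.

Conversely, let $a_\tau$ be the least minimizer of $\ell_{x,\tau}(q)+\lambda F_x(q-)$. Let $b_\tau$ be the least minimizer of $\ell_{x,\tau}(q)+\lambda(1-F_x(q))$. Both objectives are coercive and lower semicontinuous, so the minimizers exist. They are measurable, because one-sided continuity reduces infima over half-lines to countable infima.

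The objectives depend jointly on $\tau$ and $q$ only through the term $-2\tau q$. Adding the optimality inequalities at two levels shows that $a_\tau$ and $b_\tau$ are nondecreasing in $\tau$. If $q^*$ is the least minimizer of $\ell_{x,\tau}$, monotonicity of the penalties gives $a_\tau\le q^*\le b_\tau$.

For $\eta>0$, use the quantile function

$$\tau\mapsto\begin{cases}a_\tau-\eta(1-\tau),&\tau<R,\\ b_\tau+\eta\tau,&\tau\ge R.\end{cases}$$

It is strictly increasing, so its CDF is continuous. We have $F_x(a_\tau-\eta(1-\tau))\le F_x(a_\tau-)$ and $F_x(b_\tau+\eta\tau)\ge F_x(b_\tau)$. Since $\ell_{x,\tau}$ is $2$-Lipschitz, (11) is at most $\Phi(\lambda)+2\eta$ for this forecaster.

Now let $C(\epsilon)$ be the infimum in the lemma. The forecaster $rG_-+(1-r)G_+$, built around a fixed interval $I$ as in Section 5.1, has $\mathcal E\le P(Y\notin I)/2$. So $C$ is finite.

The seed can be used to mix two forecasters. Under mixing, CRPS is linear and $\mathcal E$ is convex. Thus $C$ is convex and nonincreasing on $(0,\infty)$. In particular, it is continuous and has a subgradient $-\lambda\le0$ at $\epsilon$.

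For any $H$ and any $s>\mathcal E(H)$, we get $\mathrm{CRPS}(H)\ge C(s)\ge C(\epsilon)-\lambda(s-\epsilon)$. Hence $\Phi(\lambda)-\lambda\epsilon\ge C(\epsilon)$. The reverse inequality holds for every $\lambda\ge0$ by (11). ∎

**Proof of Theorem 4.** Part 1 follows from Lemma 2 and Proposition 1, with $Z=Y$ and $\phi(s)=s$.

For part 2, let $\mathcal G$ be the countable set of piecewise linear CDFs with finitely many knots, all with rational coordinates. Fix a countable generating algebra on $\mathcal X\times(0,1)$. Let $H_1,H_2,\dots$ list the forecasters that take finitely many values in $\mathcal G$ and have level sets in this algebra.

Suppose $\mathrm{CRPS}(H)<\infty$. Since $\mathbb E|Y|<\infty$, the map $(x,r)\mapsto h[x,r]-\mathbb 1_{[0,\infty)}$ is square integrable with values in $L^2(\mathbb R)$. The set $\mathcal G$ is dense among the CDFs at finite $L^2$ distance from $\mathbb 1_{[0,\infty)}$. By approximation with simple functions, some sequence from our list converges to $H$ in mean square, and also in $L^2(\mathbb R)$ for almost every $(x,r)$.

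Along this sequence the CRPS converges, because it is a squared $L^2$ norm. Convergence of CDFs in $L^2$ to a continuous CDF implies pointwise convergence. So

$$|\mathcal E(H_l)-\mathcal E(H)|\le\mathbb E\,|H_l[X](Y)-H[X](Y)|\to0$$

along the sequence. With Lemma 2, this gives

$$\inf\{\mathrm{CRPS}(H_l):\mathcal E(H_l)<\epsilon\}=C_P(\epsilon). \tag{12}$$

The learner considers those $H_l$ with $l\le n$ whose forecasts are supported in $[-n^{1/4},n^{1/4}]$. It keeps $H_l$ if the sample mean of its errors $\mathrm{err}(X_i,Y_i)$ is at most $\epsilon-\sqrt{\log(n/\gamma)/(2n)}$. Among those kept, it returns one that minimizes the sample mean of

$$\mathbb E_R\,\mathrm{CRPS}(H_l[X_i],Y_i)-|Y_i| .$$

It abstains if none is kept. Hoeffding's inequality, a union bound and (2) show that it is sound.

The displayed scores are bounded in absolute value by $2n^{1/4}$. By Hoeffding's inequality, their sample means converge in probability, uniformly over the candidates. Any fixed $H_l$ with $\mathcal E(H_l)<\epsilon$ is kept with probability tending to one. Now apply (12). ∎

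**Proof of Proposition 4.** Let $t=\sqrt{2\log(1/\epsilon)}$. Build the forecaster $rG_-+(1-r)G_+$ around $[f(x)-t,f(x)+t]$. It has $\mathcal E\le e^{-t^2/2}=\epsilon$ and CRPS at most $\mathbb E|Y-f(X)|+2(t+1)$. Lemma 2 gives the upper bound.

For the lower bound, Proposition 1 lets us assume $\mathcal E(H)\le\epsilon$. Let $s$ be the predicted standard deviation, and let $Y'$ be a conditionally independent copy of $Y$ given $X$. For small $\epsilon$, the following hold.

- With probability at least $0.6$, the label $Y$ is within $s$ of the predicted mean. This is because the law of $H[X](Y)$ is within $W_1$ distance $\epsilon$ of uniform.
- With probability at least $0.85$, we have $|Y-Y'|\ge1/4$.
- With probability at least $0.75$, we have $|H[X](Y)-H[X](Y')|\le8\epsilon$. This is because its mean is at most $2\epsilon$, by (2) and (3).

All three events occur together with probability at least $0.2$. On their intersection, $8\epsilon\ge\varphi(2)\min\{1,1/(4s)\}$, where $\varphi$ is the standard normal density. Hence $\mathbb Es=\Omega(1/\epsilon)$.

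Finally, within distance $s$ of the predicted mean, the CRPS integrand is at least $0.15^2$. So $\mathrm{CRPS}(H)=\Omega(\mathbb Es)=\Omega(1/\epsilon)$. ∎
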